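# Sharp Residual Bounds for Projective Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much parameter choice can speed up the Eckstein-Svaiter projective splitting method for two maximal monotone operators, measuring progress by the primal-dual residual relative to the initial distance to the extended solution set. Suppose the parameters keep a margin $\epsilon\in(0,1]$ from the excluded Douglas-Rachford setting, the relaxation factors are bounded away from 2, and the second proximal parameter is bounded on at least one side. Then the best worst-case residual after $N$ iterations has order $\max\{\sqrt{\epsilon/N},1/N\}$. The lower bound holds even if the parameters are chosen with full knowledge of the operators. The matching upper bound uses small relaxation factors. If instead all four parameters are constant, but unrestricted in size and tuned to $N$, the best order is exactly $N^{-3/4}(\log N)^{1/4}$. With unrelaxed projections, no constant choice improves on $N^{-1/2}$, while a randomized varying choice attains $1/N$ up to a power of $\log N$.

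## 1 Introduction

Our subject is the speed of *projective splitting* for the inclusion

$$0\in A(x)+B(x),\tag{1}$$

with $A$ and $B$ maximal monotone on a real Hilbert space $\mathcal H$. Each iteration of this method, due to Eckstein and Svaiter [7], evaluates one resolvent of each operator and makes a relaxed projection onto a separating hyperplane in $\mathcal H\times\mathcal H$. It has four parameters: proximal parameters $\lambda_k$ and $\mu_k$, a coupling factor $\alpha_k$, and a relaxation factor $\rho_k$. The convergence theory of [7] keeps

$$\theta_k=\mu_k/\lambda_k-(\alpha_k/2)^2$$

positive and bounded away from zero. Douglas-Rachford splitting corresponds to $\lambda_k=\mu_k$ and $\alpha_k=2$, on the excluded boundary. We ask what this freedom is worth in the worst case.

The closest earlier work is that of Machado [13]. For bounded parameters with a fixed margin, it shows that the smallest of the first $N$ residuals is $O(N^{-1/2})$. It also gives an $O(1/N)$ bound for averaged points, which in general lie only in the graphs of enlargements of $A$ and $B$. Johnstone and Eckstein [10] obtain ergodic rates for function values, and further rates under strong monotonicity. The worst-case residual of Douglas-Rachford splitting itself has order $N^{-1/2}$; see [6, 8]. The order $1/N$ is available from methods with an added anchor or momentum term [5, 9, 11, 12, 15], and is optimal for nonexpansive fixed point problems [14].

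We find that the speed of projective splitting is limited by

$$\Delta_k=1-\alpha_k+\mu_k/\lambda_k=\theta_k+(1-\alpha_k/2)^2.\tag{2}$$

When $\theta_k\ge0$, this quantity vanishes only at the Douglas-Rachford setting. Close to that setting, the unmodified method can be faster in order than Douglas-Rachford splitting, and it remains Fejér monotone.

Section 2 states the algorithm, and Section 3 proves two lower bounds. The first, of order $\max\{\sqrt{\epsilon/N},1/N\}$, applies to every run with $\Delta_k\ge\epsilon$, with $\rho_k$ bounded away from 2, and with $\mu_k$ bounded above or bounded away from zero. The special cases $\alpha_k=0$, $\alpha_k=1$ and $\alpha_k=\mu_k/\lambda_k$ studied in [7] all have $\Delta_k>1/4$, so under these restrictions none can improve on $N^{-1/2}$. The second bound, of order $\max\{\sqrt{\rho/N},N^{-3/4}(\log N)^{1/4}\}$, applies to every constant choice of parameters.

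Section 4 shows that both bounds are attained, with $\lambda_k=\mu_k=1$ and at the last iterate. The parameter choices that attain them under-relax strongly. We therefore also treat relaxation factors prescribed in a compact subset of $(0,2)$, for which a randomized choice of $\alpha_k$ matches the first bound up to a power of $\log N$.

Two questions are left open. We do not know whether that logarithmic loss is necessary. Nor do we know whether the first lower bound survives when $\mu_k$ takes both arbitrarily large and arbitrarily small values in one run.

## 2 The projective splitting family

We assume throughout that the extended solution set

$$S_{\mathrm e}(A,B)=\{(z,w)\mid w\in B(z),\ -w\in A(z)\}$$

is nonempty. It is closed and convex [7, Lemma 5].

**Algorithm 1** ([7, Algorithm 3]) *Take $p^0=(z^0,w^0)\in\mathcal H\times\mathcal H$. For $k=0,1,\dots$:*

1. *Select $\lambda_k,\mu_k>0$ and $\alpha_k\in\mathbb R$ with $\theta_k>0$. Find $b^k\in B(x^k)$ and $a^k\in A(y^k)$ satisfying*
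$$x^k+\lambda_kb^k=z^k+\lambda_kw^k,\qquad y^k+\mu_ka^k=(1-\alpha_k)z^k+\alpha_kx^k-\mu_kw^k.\tag{3}$$
2. *Form the residual $g^k=(g_1^k,g_2^k)=(a^k+b^k,\ x^k-y^k)$, and stop if it is zero.*
3. *Select $\rho_k\in(0,2)$ and set*
$$\varphi_k=\langle z^k-x^k,b^k-w^k\rangle+\langle z^k-y^k,a^k+w^k\rangle,\qquad \tau_k=\frac{\rho_k\varphi_k}{\|g^k\|^2},\qquad p^{k+1}=p^k-\tau_kg^k.$$

If the algorithm stops, then $x^k$ solves (1), and we regard all later residuals as zero. We write $D=\operatorname{dist}(p^0,S_{\mathrm e}(A,B))$. A fixed scale factor, as in [7, Section 5.1], only replaces $(A,B)$ by a multiple, so our results cover it in the corresponding norms.

**Lemma 1** *At each iteration,*

$$\Delta_k(z^k-x^k)=\mu_kg_1^k-g_2^k,\tag{4}$$

$$\mu_k\Delta_k\varphi_k=\big\|\mu_kg^k_1-\tfrac{\alpha_k}2g^k_2\big\|^2+\theta_k\|g^k_2\|^2.\tag{5}$$

*Moreover, $\tau_k^2\|g^k\|^2=\rho_k\tau_k\varphi_k$, and every $p^*\in S_{\mathrm e}(A,B)$ satisfies*

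$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-(2-\rho_k)\tau_k\varphi_k.\tag{6}$$

*Proof.* Drop the index and put $u=z-x$. By (3), $b-w=u/\lambda$ and $\mu(a+w)=g_2+(1-\alpha)u$. Adding $\mu$ times the first equation to the second gives (4). Next,

$$\varphi=\langle u,g_1\rangle+\langle g_2,a+w\rangle=\langle u,g_1-g_2/\lambda\rangle+\langle g_1,g_2\rangle.$$

Substituting (4) yields $\Delta\varphi=\mu\|g_1\|^2-\alpha\langle g_1,g_2\rangle+\|g_2\|^2/\lambda$, which is (5). As a function of $(z,w)$, the expression defining $\varphi$ is affine with gradient $g$. Monotonicity makes it nonpositive at $p^*$. Hence $\langle g,p-p^*\rangle\ge\varphi$, and expanding the square gives (6). □

The algorithm is symmetric under exchange of the primal and dual variables.

**Lemma 2** *Let $\tilde B=B^{-1}$ and $\tilde A(\cdot)=-A^{-1}(-\,\cdot)$. Exchanging $z^k$ and $w^k$ turns a run for $(A,B)$ into a run for $(\tilde A,\tilde B)$ with parameters $(1/\lambda_k,\,1/\mu_k,\,\alpha_k\lambda_k/\mu_k,\,\rho_k)$. The values of $D$ and $\|g^k\|$ are unchanged. Furthermore,*

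$$\mu_k/\lambda_k\le(1+\sqrt{\Delta_k})^2,\qquad \tilde\Delta_k=\Delta_k\lambda_k/\mu_k\ge\tfrac14\min\{1,\Delta_k\}.\tag{7}$$

*Proof.* The pairs $(\tilde x,\tilde b)=(b,x)$ and $(\tilde y,\tilde a)=(-a,-y)$ satisfy (3) for the new data. They give the same $\varphi$ and exchange $g_1$ with $g_2$. The extended solution set is exchanged in the same way, and $\tilde\theta=\theta\lambda^2/\mu^2>0$. Finally, $\alpha<2\sqrt{\mu/\lambda}$ implies $\Delta>(1-\sqrt{\mu/\lambda})^2$, from which (7) follows. □

## 3 Lower bounds

We regard $\mathbb C$ as a two-dimensional real Hilbert space.

### 3.1 Varying parameters

The first example has two blocks. One is a slow rotation, like that used for the proximal point method in [8]. On that block alone, the steplengths $\tau_k$ could have order $1/\epsilon$. The other is a chain whose links alternate between the two operators, a device familiar from oracle lower bounds such as [16]. Here the chain, together with (6), forces the average steplength to be bounded.

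**Proposition 3** *Fix $\Lambda\ge1$ and $\overline\rho\in(0,2)$. There is $c=c(\Lambda,\overline\rho)>0$ with the following property. For each $N\ge1$ and $\epsilon\in(0,1]$, there are maximal monotone operators on $\mathbb R^{2N+2}$ with affine graphs, and a starting point with $D>0$, such that every run with*

$$\Delta_k\ge\epsilon,\qquad\rho_k\le\overline\rho,\qquad\mu_k\le\Lambda\qquad(k<N)$$

*satisfies*

$$\min_{k<N}\|g^k\|\ge cD\max\{\sqrt{\epsilon/N},\,1/N\}.$$

*The same statement holds with $\mu_k\ge1/\Lambda$ in place of $\mu_k\le\Lambda$.*

*Proof.* By Lemma 2, the last assertion follows from the first, applied with $\epsilon/4$. Let $n=2N$, and define

$$C_B=\{x\in\mathbb R^n\mid x_1=n^{-1/2},\ x_{2j}=x_{2j+1}\text{ for }1\le j<N\},$$

$$C_A=\{y\in\mathbb R^n\mid y_{2j-1}=y_{2j}\text{ for }1\le j\le N\}.$$

Put $E=2/(2-\overline\rho)$ and $\omega=\frac1{10}\sqrt{\epsilon/(\Lambda EN)}$. On the first factor of $\mathcal H=\mathbb R^n\times\mathbb C$, let $A$ and $B$ be the normal cone operators of $C_A$ and $C_B$. On the second, let $B=0$ and let $A$ be multiplication by $i\omega$.

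Start from $z^0=(0,1)$ and $w^0=0$. The point with $z^*=(n^{-1/2}(1,\dots,1),0)$ and $w^*=0$ belongs to $S_{\mathrm e}(A,B)$ and lies at distance $\sqrt2$ from $p^0$. Thus $0<D\le\sqrt2$, and Lemma 1 gives

$$\|w^k\|\le\sqrt2,\qquad\sum_{k<N}\tau_k\varphi_k\le E,\qquad\sum_{k<N}\tau_k^2\|g^k\|^2\le2E.\tag{8}$$

On the first factor, the resolvents are the projections onto $C_B$ and $C_A$, whatever the parameters. Induction on $k<N$ shows that, on this factor, $z^k$ and $w^k$ vanish beyond coordinate $2k$, that $x^k$ and $b^k$ vanish beyond $2k+1$, and that $y^k$ and $a^k$ vanish beyond $2k+2$. In particular $x^k_n=0$. The unit vector $e=(n^{-1/2}(1,-1,\dots,1,-1),0)$ therefore satisfies

$$\langle e,x^k-y^k\rangle=1/n\qquad(k<N).$$

So $\|g^k\|\ge1/(2N)$, which settles the case $\epsilon\le1/N$. It also follows that $\langle e,w^N\rangle=-\frac1n\sum_{k<N}\tau_k$. By (8),

$$\sum_{k<N}\tau_k\le3N.\tag{9}$$

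Now assume $\epsilon\ge1/N$. Write the right side of (4) as $(\mu_kg_1^k-\frac{\alpha_k}2g_2^k)-(1-\frac{\alpha_k}2)g_2^k$. Using (5) and $|1-\alpha_k/2|\le\sqrt{\Delta_k}$, we get

$$\|z^k-y^k\|\le\|z^k-x^k\|+\|g^k\|\le\frac{\sqrt{\Lambda\varphi_k}+2\|g^k\|}{\sqrt\epsilon}.$$

The Cauchy-Schwarz inequality, (8) and (9) then give

$$\sum_{k<N}\tau_k\|z^k-y^k\|\le\frac{\sqrt{3\Lambda EN}+2\sqrt{2EN}}{\sqrt\epsilon}\le\frac1{2\omega}.$$

Let hats denote components in $\mathbb C$. Since $\hat g^k_1=i\omega\hat y^k$,

$$\hat z^{k+1}=(1-i\omega\tau_k)\hat z^k+i\omega\tau_k(\hat z^k-\hat y^k).$$

Hence $|\hat z^{k+1}|\ge|\hat z^k|-\omega\tau_k\|z^k-y^k\|$, and so $|\hat z^k|\ge1/2$ for $k<N$. On the other hand, (4) gives $\|z^k-y^k\|\le3\Lambda\|g^k\|/\epsilon$. Therefore

$$\tfrac12\le|\hat y^k|+\|z^k-y^k\|\le\Big(\frac1\omega+\frac{3\Lambda}\epsilon\Big)\|g^k\|.$$

Because $1/\epsilon\le\sqrt{N/\epsilon}$, the result follows. □

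The example is fixed before the parameters are chosen. The bound thus covers adaptive and randomized rules, including rules that know $A$ and $B$.

### 3.2 Constant parameters

Let $(\lambda,\mu,\alpha,\rho)$ now be constant. By Lemma 2, we may assume $\lambda\mu\le1$, and then (7) gives $\mu\le1+\sqrt\Delta$. We look for trajectories along which the steplength is constant too. For complex $\xi\ne1/(\lambda\Delta)$, define

$$h(\xi)=\xi-\mu\,\frac{1-\lambda\xi}{1-\lambda\Delta\xi}.$$

We will use the two equivalent forms

$$h(\xi)=\xi-\frac\mu\Delta+\frac{\mu(1-\Delta)}{\Delta(1-\lambda\Delta\xi)},\tag{10}$$

$$h(\xi)=\xi-\mu+\frac{\lambda\mu(1-\Delta)\xi}{1-\lambda\Delta\xi}.\tag{11}$$

Call $\xi$ a *mode* if $\operatorname{Re}\xi>0$ and $\operatorname{Re}h(\xi)=0$.

**Lemma 4** *For each mode $\xi$, there are maximal monotone operators on $\mathbb C$ with linear graphs, and a one-dimensional complex subspace of $\mathbb C\times\mathbb C$, at every point $p$ of which Algorithm 1 computes*

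$$g=p/\xi,\qquad\varphi=\langle g,p\rangle=(\operatorname{Re}\xi)\|g\|^2.$$

*Proof.* Take $B=0$, and let $A$ have graph $\{(h(\xi)a,a)\mid a\in\mathbb C\}$. It is maximal monotone, being the inverse of a skew linear map. For $a\in\mathbb C$, put

$$g_2=\frac{\mu a}{1-\lambda\Delta\xi},\qquad(z,w)=\xi(a,g_2),\qquad x=z+\lambda w,\qquad b=0,\qquad y=x-g_2.$$

Then $y=h(\xi)a$ and $y+\mu a=z+\lambda(1-\Delta)w=z+(\alpha\lambda-\mu)w$, so (3) holds. Finally, $\varphi=\langle g,p\rangle-\langle x,b\rangle-\langle y,a\rangle$, and the last two terms vanish. □

**Lemma 5** *Assume $\lambda\mu\le1$, and let $\gamma\in(0,1)$.*

*(a) There is a mode with $\operatorname{Re}\xi=\gamma|\xi|$ and $\operatorname{Re}\xi\le\max\{4,2/\Delta\}$. If $\Delta\le\gamma^2$, there is such a mode with $\operatorname{Re}\xi\le2$.*

*(b) Suppose $\Delta<1$. Then $\operatorname{Re}h\ge0$ at every nonreal point of the line $\operatorname{Re}\xi=\mu/\Delta$. There is a real mode $m\in(0,\mu)$, and $h>0$ on $(m,\mu/\Delta)$.*

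*Proof.* We begin with (b). On the stated line, $\operatorname{Re}(1-\lambda\Delta\xi)=1-\lambda\mu\ge0$, so the first claim follows from (10). The same formula shows that $h$ increases on $[0,\mu/\Delta)$. Also $h(0)=-\mu$, while $h(\mu)>0$ by (11). This proves (b).

For (a), follow the ray $\operatorname{Re}\xi=\gamma|\xi|$ into the upper half-plane. Along it, $\operatorname{Re}h$ is continuous and initially negative. It suffices to find a point of the ray with the required bound on $\operatorname{Re}\xi$ and with $\operatorname{Re}h\ge0$.

If $\Delta<1$, part (b) provides one at $\operatorname{Re}\xi=\mu/\Delta\le2/\Delta$. If $\Delta\le\gamma^2$, take instead $\operatorname{Re}\xi=\mu\le2$. By (11), $\operatorname{Re}h$ there has the sign of

$$\operatorname{Re}\xi-\lambda\Delta|\xi|^2=\mu(1-\lambda\mu\Delta/\gamma^2)\ge0.$$

Now let $\Delta\ge1$. Then $\mu/\Delta\le2$, and $\lambda\Delta\ge\mu/4$ by (7). If $\lambda\Delta\ge1/4$, take $\operatorname{Re}\xi=4$. The last term of (10) then has nonnegative real part, so $\operatorname{Re}h\ge2$. If $\lambda\Delta<1/4$, then $\mu<1$, and we take $\operatorname{Re}\xi=2$. There $|1-\lambda\Delta\xi|>1/2$, and (10) gives $\operatorname{Re}h\ge2-2\mu>0$. □

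The next proof also combines a fast and a slow mode, in proportions that the projection preserves. The idea recalls Akaike's two-eigenvector trajectories for steepest descent [1].

**Proposition 6** *There is an absolute constant $c>0$ with the following property. For each $N\ge2$ and all constant parameters with $\lambda,\mu,\theta>0$ and $\rho\in(0,2)$, there are maximal monotone operators with linear graphs in dimension at most four, and a starting point with $D>0$, for which*

$$\min_{k<N}\|g^k\|\ge cD\max\big\{\sqrt{\rho/N},\ N^{-3/4}(\log N)^{1/4}\big\}.$$

*Proof.* Assume $\lambda\mu\le1$. Let $W$ be the supremum of $\min_{k<N}\|g^k\|/D$ over the problems described. Below, $c$ denotes positive absolute constants. Note that $D\le\|p^0\|$, since the graphs are linear.

Put $\nu=\rho(2-\rho)\in(0,1]$. For a single mode with $\operatorname{Re}\xi=\gamma|\xi|$, Lemma 4 shows that each iteration multiplies $p^k$ by $1-\rho(\operatorname{Re}\xi)/\xi$. This number has squared modulus $1-\nu\gamma^2$. Thus

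$$W\ge\frac{\gamma}{\operatorname{Re}\xi}\,\exp(-\nu\gamma^2N)\qquad\text{if }\gamma^2\le1/2.\tag{12}$$

If $\Delta\ge1/2$, the choice $\gamma^2=1/N$ in Lemma 5(a) gives $W\ge cN^{-1/2}$, which is enough. So assume $\Delta<1/2$. The choice $\gamma^2=\max\{\Delta,1/N\}$ gives

$$W\ge cN^{-1/2}\exp(-\nu\Delta N).\tag{13}$$

This settles the case $\nu N\le2$, so assume $\nu N>2$. The choice $\gamma^2=1/(\nu N)$ then gives

$$W\ge c\Delta/\sqrt{\rho N}.\tag{14}$$

We claim that also

$$W\ge c\sqrt{\rho/N}.\tag{15}$$

Let $m<2$ be the real mode from Lemma 5(b). Choose $q\in[1-\frac1N,1-\frac1{2N}]$ so that $\tau=(1+q)m$ satisfies $\tau/(1-q)\ne\mu/\Delta$. The set

$$\Gamma=\{\xi\mid|1-\tau/\xi|=q\}$$

is the circle with diameter $[m,\tau/(1-q)]$. Since $|1-\rho|=\sqrt{1-\nu}<1-1/N\le q$, its upper half contains a nonreal point $\xi_*$ with $\operatorname{Re}\xi_*=\tau/\rho$.

Suppose first that $t\xi_*$ is a mode for some $t\in(0,1]$. Its trajectory has constant steplength $t\tau$, and $\|p^k\|=q^k\|p^0\|$.

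Otherwise, $\operatorname{Re}h<0$ on the whole segment $[0,\xi_*]$, and Lemma 5(b) implies $\operatorname{Re}\xi_*<\mu/\Delta$. Follow $\Gamma$ to the right from $\xi_*$. We either meet the line $\operatorname{Re}\xi=\mu/\Delta$ at a nonreal point, or end in the interval $(m,\mu/\Delta)$. In both cases we reach a point with $\operatorname{Re}h\ge0$ without meeting the pole of $h$. So there is a mode $\xi_1\in\Gamma$ with

$$m<\tau/\rho<\operatorname{Re}\xi_1.$$

Choose $s\in(0,1)$ with $sm+(1-s)\operatorname{Re}\xi_1=\tau/\rho$. Form the product of the problems from Lemma 4 for $m$ and $\xi_1$. Start in the corresponding subspaces, with squared residuals in the ratio $s:(1-s)$. The steplength is then $\tau$, so both blocks are multiplied by numbers of modulus $q$. The ratio is preserved, and again $\|p^k\|=q^k\|p^0\|$.

In either case the steplength is a constant $\tau'\le4$, and $\langle g^k,p^k\rangle=\varphi_k$. Hence

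$$(1-q^2)\|p^k\|^2=(2/\rho-1)(\tau')^2\|g^k\|^2\le32\|g^k\|^2/\rho.$$

Since $1-q^2\ge1/(2N)$ and $q^{N-1}\ge\exp(-1)$, claim (15) follows.

Multiplying (14) by (15) gives $W\ge c\sqrt{\Delta/N}$. Multiplying by (15) once more gives

$$W\ge c(\rho\Delta)^{1/4}N^{-1/2}.$$

If $\rho\Delta\ge(\log N)/(16N)$, this is the remaining bound. If not, (13) gives the stronger bound $W\ge cN^{-5/8}$. □

## 4 Parameter choices attaining the bounds

### 4.1 A reformulation

From now on we take

$$\lambda_k=\mu_k=1,\qquad\alpha_k=2-2\beta_k,\qquad\beta_k\in(0,1].\tag{16}$$

Then $\Delta_k=2\beta_k$ and $\theta_k=\beta_k(2-\beta_k)\ge\beta_k$. The reflections $R_A=2(I+A)^{-1}-I$ and $R_B=2(I+B)^{-1}-I$ are nonexpansive. Define

$$\zeta^k=z^k+w^k,\qquad\chi^k=z^k-w^k,$$

$$d^k=\chi^k-R_B\zeta^k,\qquad r^k=\zeta^k-R_A(R_B\zeta^k+\beta_kd^k).$$

From (3), $x^k+b^k=\zeta^k$, $d^k=2(z^k-x^k)$, and $y^k+a^k=R_B\zeta^k+\beta_kd^k$. Thus $g_1^k+g_2^k=r^k$, and (4) gives $g_1^k-g_2^k=\beta_kd^k$. Using (5) as well, we obtain

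$$\zeta^{k+1}=\zeta^k-\tau_kr^k,\qquad\chi^{k+1}=\chi^k-\tau_k\beta_kd^k,\tag{17}$$

$$2\|g^k\|^2=\|r^k\|^2+\beta_k^2\|d^k\|^2,\qquad4\varphi_k=\|r^k\|^2+\beta_k(2-\beta_k)\|d^k\|^2.\tag{18}$$

In particular,

$$\rho_k/2\le\tau_k\le\rho_k/\beta_k.\tag{19}$$

The recursion for $\zeta^k$ is an anchored iteration in the sense of Halpern [9], with a slowly moving anchor $\chi^k$. Moving anchors have been added to extragradient methods in [2]. Here the anchor is already part of the primal-dual iterate.

A point of $S_{\mathrm e}(A,B)$ corresponds to a pair with $\chi^*=R_B\zeta^*$ and $\zeta^*=R_A\chi^*$. For the one nearest $p^0$, (6) gives $\|\zeta^k-\zeta^*\|^2+\|\chi^k-\chi^*\|^2\le2D^2$. Nonexpansiveness then yields

$$\|d^k\|\le2D,\qquad\|r^k\|\le2\sqrt2\,D.\tag{20}$$

**Lemma 7** *If $\tau_k\le1$ and $\beta_{k+1}\le\beta_k$, then*

$$\|r^{k+1}\|\le(1-\tau_k\beta_{k+1})\|r^k\|+(\beta_k-\beta_{k+1}+\tau_k\beta_k\beta_{k+1})\|d^k\|.\tag{21}$$

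*If moreover $\beta_{k+1}=\beta_k$, then, with $s=\tau_k\beta_k$,*

$$\|g^{k+1}\|^2\le\|g^k\|^2-s(1-s)\big(\|r^k\|-\beta_k\|d^k\|\big)^2.\tag{22}$$

*Proof.* Let $v=R_B\zeta^{k+1}-R_B\zeta^k$. Then $\|v\|\le\tau_k\|r^k\|$ and $d^{k+1}=(1-\tau_k\beta_k)d^k-v$. The argument of $R_A$ therefore changes by

$$(1-\beta_{k+1})v-(\beta_k-\beta_{k+1}+\tau_k\beta_k\beta_{k+1})d^k.$$

Since $r^{k+1}$ equals $(1-\tau_k)r^k$ minus the change in the value of $R_A$, (21) follows. When $\beta_{k+1}=\beta_k=\beta$, we have

$$\|r^{k+1}\|\le(1-s)\|r^k\|+s\beta\|d^k\|,\qquad\beta\|d^{k+1}\|\le(1-s)\beta\|d^k\|+s\|r^k\|.$$

Squaring and adding gives (22). □

### 4.2 Varying parameters

**Proposition 8** *Let $\epsilon\in[0,1]$. In (16), choose*

$$\beta_k=\max\Big\{\epsilon,\frac4{k+4}\Big\},\qquad\rho_k=\frac{\|g^k\|^2}{2\varphi_k}.$$

*Then $\theta_k\ge\epsilon$ and $\beta_k/2\le\rho_k\le1$, and for every $N\ge1$,*

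$$\|g^{N-1}\|\le36D\max\{\sqrt{\epsilon/N},\,1/N\}.$$

*Proof.* Here $\tau_k=1/2$, so (19) gives the bounds on $\rho_k$. Put $u_k=\|r^k\|/\beta_k$. Since $0\le1/\beta_{k+1}-1/\beta_k\le1/4$, (21) implies

$$u_{k+1}\le(1-\beta_k/4)\,u_k+(\beta_k/4)\cdot3\|d^k\|.\tag{23}$$

By (20) and induction, $u_k\le6D$. Thus (18) gives $\|g^k\|\le\sqrt{20}\,\beta_kD$.

Next, (6) and (18) give $\sum\beta_k\|d^k\|^2\le8D^2$. Square (23), use convexity, and sum to obtain

$$\sum\beta_ku_k^2\le4u_0^2+9\sum\beta_k\|d^k\|^2\le104D^2.$$

Consequently $\sum\|g^k\|^2/\beta_k\le56D^2$.

Let $j=\lfloor(N-1)/2\rfloor$. If $\beta_j>\epsilon$, then $\beta_{N-1}\le\beta_j\le8/N$, and so $\|g^{N-1}\|\le36D/N$. Otherwise, $\beta_k=\epsilon$ for all $k\ge j$, and (22) shows that $\|g^k\|$ is nonincreasing from $j$ on. In that case $(N/2)\|g^{N-1}\|^2\le56\epsilon D^2$. □

Thus Proposition 3 is sharp for every $\epsilon$ and $N$, whenever $\overline\rho\ge1$.

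### 4.3 Constant parameters

**Proposition 9** *Let $\rho\in(0,1/2]$, and use the constant parameters $(\lambda,\mu,\alpha,\rho)=(1,1,2-2\rho,\rho)$. For every $N\ge1$,*

$$\|g^{N-1}\|\le D\max\big\{15\sqrt{\rho/N},\ 3\exp(-\rho^2N/40)\big\}.$$

*Proof.* Here $\beta_k=\rho$, so $\rho/2\le\tau_k\le1$ by (19). By (22), $\|g^k\|$ is nonincreasing. Call an iteration *long* if $\rho\|d^k\|\ge\|r^k\|/2$, and *short* otherwise.

For a long iteration, (18) gives $\varphi_k\ge\rho\|d^k\|^2/4\ge\|g^k\|^2/(10\rho)$. Hence $\tau_k\varphi_k\ge\|g^k\|^2/(100\rho)$. If at least $N/2$ of the first $N$ iterations are long, (6) yields $\|g^{N-1}\|^2\le200\rho D^2/N$.

For a short iteration,

$$(\|r^k\|-\rho\|d^k\|)^2\ge\tfrac14\|r^k\|^2\ge\tfrac25\|g^k\|^2,$$

and $s(1-s)\ge\rho^2/4$ in (22). Hence $\|g^{k+1}\|^2\le(1-\rho^2/10)\|g^k\|^2$. If fewer than $N/2$ iterations are long, then at least $N/2-1$ short iterations precede iteration $N-1$. Since $\|g^0\|^2\le9D^2/2$ by (20), we get $\|g^{N-1}\|^2\le5D^2\exp(-\rho^2N/20)$. □

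For $N\ge2$ and $\sqrt{30(\log N)/N}\le\rho\le1/2$, the first term dominates, and it matches Proposition 6. For large $N$, the smallest such $\rho$ gives

$$\|g^{N-1}\|=O\big(DN^{-3/4}(\log N)^{1/4}\big).$$

So the logarithm in Proposition 6 has the correct power.

### 4.4 Prescribed relaxation factors

Suppose finally that a sequence $\{\rho_k\}\subset[\underline\rho,\overline\rho]\subset(0,2)$ is fixed in advance. For $\rho_k\equiv1$, Proposition 6 shows that no constant $(\lambda,\mu,\alpha)$ improves on $N^{-1/2}$. We can do better by starting near the boundary and moving away from it in stages. This is similar in spirit to the recursive regularization of [3]. In this subsection, $C$ denotes constants depending only on $\underline\rho$ and $\overline\rho$.

For $1\le t\le N$, a *$t$-stage* draws a fresh uniform random number $U\in(0,N)$. It then iterates with $\beta_k=1/t$ until the steplengths used in the stage sum to at least $U$. By (19), it takes at most $2N/\underline\rho+1$ iterations.

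Write $P=(\zeta,\chi)$ and $F(P)=(\zeta-R_A\chi,\ \chi-R_B\zeta)$. The map $I-F/2$ is firmly nonexpansive and everywhere defined, so it is the resolvent of a maximal monotone operator [4, Chapter 23]. Twice that operator, which we call $T$, has graph

$$\{(Q-F(Q)/2,\ F(Q))\mid Q\in\mathcal H\times\mathcal H\}.$$

We measure progress by

$$\Phi_t(P)=\inf\big\{\|P-L\|^2/t^2+\|V\|^2\ \big|\ V\in T(L)\big\},$$

which is nonincreasing in $t$.

**Lemma 10** *If a $t$-stage starts at $P$ and ends at $P'$, then $\mathbb E\,\Phi_t(P')\le C\,\Phi_{\sqrt{tN}}(P)$.*

*Proof.* Put $\beta=1/t$, and number the iterations from $P^0=P$. All sums below extend until the total steplength first reaches $N$, so $\sum\tau_k\le N+2t\le3N$. If some $g^k$ vanishes earlier, then $P^k$ is a solution, $\Phi_t(P^k)=0$, and we end the sums before $k$. Fix $V\in T(L)$, and let $H=\|P-L\|^2+tN\|V\|^2$.

We first show that

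$$\sum\tau_k\varphi_k\le CH.\tag{24}$$

Let $G^k=(r^k,\beta d^k)$ and $M^k=P^k-(r^k/2,\ (1-\beta/2)d^k)$. Taking $Q=(\zeta^k,\chi^k-(1-\beta)d^k)$ shows that $G^k\in T(M^k)$. By (18),

$$\langle G^k,P^k-M^k\rangle=2\varphi_k,\qquad\|P^k-M^k\|^2\le4t\varphi_k,\qquad\tau_k^2\|G^k\|^2=2\rho_k\tau_k\varphi_k.$$

Define a comparison sequence by $L^0=L$ and $L^{k+1}=(I+\tau_kT)^{-1}L^k$, and write $L^{k+1}=L^k-\tau_kV^{k+1}$. By monotonicity and induction, $\|V^{k+1}\|\le\|V\|$. Expanding the square and using $\langle G^k-V^{k+1},M^k-L^{k+1}\rangle\ge0$ gives

$$\begin{aligned}\|P^{k+1}-L^{k+1}\|^2-\|P^k-L^k\|^2&\le-2(2-\rho_k)\tau_k\varphi_k+4\tau_k\|V\|\sqrt{t\varphi_k}\\&\le-(2-\overline\rho)\tau_k\varphi_k+\frac{4t\tau_k\|V\|^2}{2-\overline\rho}.\end{aligned}$$

Summing proves (24).

Next, let $Z(\chi)$ be the fixed point of the $(1-\beta)$-contraction

$$K_\chi(\zeta)=R_A((1-\beta)R_B\zeta+\beta\chi).$$

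The contraction inequality shows that $Z$ is nonexpansive. Put $Y_k=\|\zeta^k-Z(\chi^k)\|$. At the point $(\zeta,\chi)=L+V/2$ we have $F=V$, and hence

$$\|\zeta-Z(\chi)\|\le t\|\zeta-K_\chi(\zeta)\|\le2t\|V\|.$$

Comparing $P$ with this point gives $Y_0^2\le CH$.

Since $r^k=\zeta^k-K_{\chi^k}(\zeta^k)$, we have $\langle r^k,\zeta^k-Z(\chi^k)\rangle\ge\beta Y_k^2$. With $s=\tau_k\beta\le2$, (17) and (18) give

$$\begin{aligned}Y_{k+1}^2&\le\big(\|\zeta^{k+1}-Z(\chi^k)\|+s\|d^k\|\big)^2\\&\le(1+s)\big((1-2s)Y_k^2+\tau_k^2\|r^k\|^2+s\|d^k\|^2\big)\\&\le(1-s)Y_k^2+24\tau_k\varphi_k.\end{aligned}$$

Together with (24), this implies $\sum\tau_kY_k^2\le CtH$.

Finally, let $\bar d=\chi^k-R_BZ(\chi^k)$, so that $\|\bar d\|\le\|d^k\|+Y_k$. The definition of $T$ gives

$$(0,\beta\bar d)\in T\big(Z(\chi^k),\ \chi^k-(1-\beta/2)\bar d\big).$$

Since $\|d^k\|^2\le4t\varphi_k$ and $\|P^{k+1}-P^k\|^2\le8t\varphi_k$, this graph point shows that

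$$t^2\Phi_t(P^{k+1})\le C(Y_k^2+t\varphi_k).$$

The value of $U$ ends the stage at $P^{k+1}$ with probability at most $\tau_k/N$. Hence $\mathbb E\,\Phi_t(P')\le CH/(tN)$. Taking the infimum over $(L,V)$ completes the proof. □

**Proposition 11** *Let $N\ge2$ and $2/N\le\epsilon\le1$, and define*

$$m=1+\Big\lceil\log_2\frac{\log N}{\log(\epsilon N)}\Big\rceil,\qquad t_1=1/\epsilon,\qquad t_{j+1}=\max\{1,\,t_j^2/N\}.$$

*Using (16) and the prescribed relaxation factors, run a $t_j$-stage for $j=1,\dots,m$, followed by one iteration with $\beta_k=1$. This takes at most $CmN$ iterations, all with $\theta_k\ge\epsilon$. The final residual $g$ satisfies*

$$\mathbb E\|g\|^2\le C^mD^2\epsilon/N.$$

*Proof.* The $t_j$ are nonincreasing, so $\theta_k\ge\beta_k\ge\epsilon$. Also $t_j=\max\{1,N(\epsilon N)^{-2^{j-1}}\}$, so $t_m=1$.

Let $P_j$ be the point reached after stage $j$, and $P_0$ the starting point. Using the nearest solution gives $\Phi_{\sqrt{t_1N}}(P_0)\le2D^2\epsilon/N$. Since $\sqrt{t_{j+1}N}\ge t_j$, applying Lemma 10 conditionally to each stage yields

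$$\mathbb E\,\Phi_1(P_m)\le2C^mD^2\epsilon/N.$$

In the last iteration, $2\|g\|^2=\|F(P_m)\|^2$. If $V\in T(L)$, then $F(L+V/2)=V$. As $F$ is 2-Lipschitz,

$$\|F(P_m)\|\le2\|P_m-L\|+2\|V\|.$$

Thus $\|g\|^2\le4\Phi_1(P_m)$, and the result follows after enlarging $C$. □

If $\epsilon\ge N^{-1+\delta}$ for a fixed $\delta>0$, then $m$ is bounded, and Proposition 3 is matched in mean square up to a constant depending also on $\delta$. For $\epsilon=2/N$, we have $m=O(\log\log N)$, and the root mean square residual is $O(D(\log N)^C/N)$.
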